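\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\amp}[1]{\langle #1\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Exponential Lower Bounds for Link-Twist Tracking in Linearized
Joint-Actuated Flexible Manipulators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that tracking of body-fixed link twists, the objective
of a recent modular PDE design for flexible manipulators, does not scale
with the number $n$ of links when the inputs are joint torques. The
manipulator is a planar Euler--Bernoulli chain, linearized at rest, with
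arbitrary link parameters between fixed positive bounds and any common
Kelvin--Voigt damping. No modes are truncated, and the controller is
arbitrary. At the straight posture, for low frequencies
$\Omega\ge n^{-3/2}$ outside a set of bounded logarithmic measure, some
unit sinusoidal reference cannot be followed appreciably better than by
standing still unless the base torque and the strain of the first link
reach the order $\Omega^{1/3}\exp(cn\Omega^{2/3})$. The constant in the
exponent is explicit, and is attained by identical links as $\Omega\to0$.
Under a polynomial budget for the base torque, the tracking bandwidth is
therefore $n^{-3/2}$ up to a logarithmic factor. Nevertheless, the
straight arm has no zeros in the open right half-plane for any $n$. That
property is exponentially fragile: every sufficiently long arm acquires
such a zero when two joints are bent by suitable angles of size at most
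$e^{-cn}$. At this posture, no controller can track every smooth
reference exactly from rest and keep the deformation bounded.
\end{abstract}

\begin{IEEEkeywords}
Flexible Manipulator, PDE Control, Performance Limitations, Zero
Dynamics, String Instability.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

A modular controller for a flexible manipulator assigns a task to each
link and assembles the per-link guarantees into one for the whole chain.
Virtual decomposition control~\cite{Zhu} is built on this principle.
Yaqubi and Mattila~\cite{YM} develop it in screw coordinates, keeping the
partial differential equation (PDE) of every link. Their task for link
$i$ is to track a desired body-fixed twist. Their Theorem~2 asserts
exponential decay of the twist errors together with bounded deformation,
and the design is presented as scalable to any number $n$ of links. The
theory allows general endpoint wrenches, while the two-link example is
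driven by joint torques. The question addressed here is how much of such
a guarantee any joint-torque controller can deliver.

The choice of output is known to be decisive for flexible arms. Relative
joint angles are collocated with the torques and have stable zero
dynamics~\cite{DS89,DS93}. Outputs at or near a link tip are
non-minimum phase already for one or two links~\cite{CS,MS}. The twist of
a frame clamped to the root of a link belongs to neither class: it is
measured at the motor, but relative to the inertial frame. Recent PDE
designs include link-by-link backstepping for serial arms~\cite{WHW} and
model-based tracking for a two-link hydraulic arm~\cite{BYMM}. To the
author's knowledge, no lower bound in terms of $n$ is available for the
twist output.

Growth along a chain has been studied in two other fields. String
instability is known for linear formation controllers with restricted
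communication~\cite{SPH,MB}, and for nonlinear sampled controllers that
are local and homogeneous~\cite{FS}. Those bounds come from the limited
information of the controller. In active metamaterials, feedback is
designed to be nonreciprocal, and waves are then amplified in one
direction~\cite{BLLC,RR,CLS}. This is the non-Hermitian skin effect. Its
spectrum is sensitive to exponentially weak couplings~\cite{LLMG,WL}, as
is that of nonnormal Toeplitz matrices~\cite{TE}. The mechanism found
below is of the same kind. Here, however, it is forced on a passive
structure by the tracking objective. It therefore applies to centralized
controllers with full information, and is proved for arbitrary
nonperiodic chains.

Four results are proved, all for planar chains linearized at rest, with
link parameters between fixed positive bounds. First, at the straight
posture and at most low frequencies $\Omega$, every controller either
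leaves almost the whole of a certain sinusoidal reference as error, or
produces torque and strain exponential in $n\Omega^{2/3}$
(Theorem~\ref{th:lower}). Second, the exponent is optimal, and the
resulting bandwidth $n^{-3/2}$ is optimal up to a logarithmic factor
(Theorem~\ref{th:sharp}). Third, the straight arm has no unstable zeros,
so a minimum-phase test does not reveal the obstruction
(Theorem~\ref{th:minphase}). Fourth, an exponentially small bend creates
an unstable zero in every sufficiently long arm, for any fixed amount of
damping (Theorem~\ref{th:bent}). At that posture, joint torques cannot
achieve the conclusion of~\cite[Theorem~2]{YM} at any cost.

\section{Problem Statement and Notation}\label{sec:problem}

A planar chain of $n$ flexible links is considered, without gravity. The
root of link $1$ is pinned to the ground and the tip of link $n$ is free.
Motor $i$ applies a torque $\tau_i$ to the root of link $i$, and the
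opposite torque to the tip of link $i-1$ (to the ground if $i=1$). The
dynamics are linearized at a rest \emph{posture}, in which link $i$ makes
the angle $\varphi_i$ with link $i-1$. The posture is \emph{straight} if
$\varphi_2=\dots=\varphi_n=0$.

\begin{assumption}\label{ass:K}
Link $i$ has length $l_i$, mass per unit length $\rho_i(\xi)$, axial
stiffness $EA_i(\xi)$ and bending stiffness $EI_i(\xi)$, measurable in
$\xi\in[0,l_i]$. All four take values in $[1/K,K]$. The links share a
Kelvin--Voigt coefficient $\eta\ge0$.
\end{assumption}

This assumption holds throughout. The positive constants $c$ and $C$, and
those implied by $O(\cdot)$, depend only on $K$ and $\eta$ and may change
from line to line. Two quantities are \emph{comparable} if their ratio
lies in $[c,C]$.

The inertial displacements of link $i$ along and across its rest axis are
$u_i(\xi,t)$ and $w_i(\xi,t)$. As in the example of~\cite{YM}, the
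body-fixed frame is clamped to the root. Its rotation, its angular
velocity and the bending deformation are
\begin{equation}
\begin{gathered}
\theta_i=w_i'(0,t),\qquad \omega_i=\dot\theta_i,\\
r_i=w_i-w_i(0,t)-\xi\theta_i .
\end{gathered}
\end{equation}
A reference is a prescribed family $\omega_{d,i}(t)$. It determines a
motion of the rigid chain, and thus desired twists that satisfy the joint
constraints. Only the angular errors
\begin{equation}
e_i=\omega_{d,i}-\omega_i
\end{equation}
are counted, so the lower bounds also hold for the full twist errors.
Persistent signals, scalar or $L^2$-valued, are measured by
\begin{equation}
\amp{f}=\limsup_{T\to\infty}
\Big(\frac2T\int_0^T\|f(t)\|^2dt\Big)^{1/2},
\end{equation}
which is the amplitude when $f$ is a scalar sinusoid.

A finite-energy weak solution is an \emph{admissible motion} if every
$(u_i,w_i)$ grows at most polynomially in time in $H^1\times H^2$. This
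holds whenever the angular velocities and the elastic deformations stay
bounded. The lower bounds concern all admissible motions. They thus cover
nonlinear, adaptive and centralized controllers, including those that
know the whole reference in advance.

\section{PDE Model and Transfer Matrices}\label{sec:model}

With axial force $N_i$, bending moment $M_i$ and shear force $Q_i=M_i'$,
each link obeys
\begin{equation}\label{eq:pde}
\begin{aligned}
\rho_i\ddot u_i&=N_i', & N_i&=EA_i(u_i'+\eta\dot u_i'),\\
\rho_i\ddot w_i&=-Q_i', & M_i&=EI_i(w_i''+\eta\dot w_i'').
\end{aligned}
\end{equation}
For uniform undamped links, this is the planar linearization of the
deformation PDE~\cite[Eq.~(14)]{YM} in the interior of a link. The end
conditions are $u=w=0$ at the base and $N=M=Q=0$ at the free tip, and
$\tau_i=-M_i(0,t)$. Displacement, force and moment are continuous at a
joint. For a joint angle $\varphi$, this means $M^+=M^-$ and
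\begin{equation}\label{eq:joint}
\begin{aligned}
\begin{bmatrix}u\\w\end{bmatrix}^+&=
\begin{bmatrix}\cos\varphi&\sin\varphi\\-\sin\varphi&\cos\varphi\end{bmatrix}
\begin{bmatrix}u\\w\end{bmatrix}^-,\\
\begin{bmatrix}N\\Q\end{bmatrix}^+&=
\begin{bmatrix}\cos\varphi&-\sin\varphi\\\sin\varphi&\cos\varphi\end{bmatrix}
\begin{bmatrix}N\\Q\end{bmatrix}^- .
\end{aligned}
\end{equation}

\begin{remark}\label{rem:power}
Even when all $\omega_i$ vanish, the motors deliver the power
$-\sum_{i\ge2}\tau_i\,\dot r_{i-1}'(l_{i-1},t)$, because each reaction
torque acts on a tip that rotates elastically. This term is absent from
the summation in~\cite[Section~IV-D]{YM}, where the deformation twist of
a tip has no angular part. It is the source of the growth proved below.
\end{remark}

Consider solutions proportional to $e^{st}$ with $\re s\ge0$. After
division of $N,M,Q$ by $1+\eta s$, their amplitudes satisfy
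\begin{equation}\label{eq:ode}
\begin{gathered}
u'=N/EA,\qquad N'=-\lambda\rho u,\\
w''=M/EI,\qquad M'=Q,\qquad Q'=\lambda\rho w,
\end{gathered}
\end{equation}
where $\lambda=-s^2/(1+\eta s)$. A solution of~\eqref{eq:ode} with the end
and joint conditions is a \emph{harmonic motion}. The point $s$ is a
\emph{zero} if some nonzero harmonic motion has all $\theta_i=0$.

At the straight posture, axial motion and bending decouple. Let
$X_i=(w,M,Q)^\top$ at the root of link $i$, and let $X_{n+1}$ be the value
at the free tip. Integration over one link gives
\begin{equation}\label{eq:rec}
X_{i+1}=P_i(\lambda)X_i+b_i(\lambda)\theta_i ,
\end{equation}
with $P_i$ and $b_i$ entire in $\lambda$. Let $\be_w,\be_M,\be_Q$ be the
coordinate vectors, and write $[X,X']=X_MX'_Q-X_QX'_M$ for the minor of
two vectors in the rows $M,Q$. Define $\Pi=P_n\cdots P_1$ and
\begin{equation}
D=[\Pi\be_M,\Pi\be_Q],\quad h_i=[P_n\cdots P_{i+1}b_i,\Pi\be_Q].
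\end{equation}
The tip conditions imply $[X_{n+1},\Pi\be_Q]=0$. Since $w_1(0)=0$,
expansion by~\eqref{eq:rec} yields
\begin{equation}\label{eq:identity}
D\,M_1(0)+\sum_{i=1}^n h_i\theta_i=0 .
\end{equation}

At low frequency, link $i$ is described by
\begin{equation}
a_i=\int_0^{l_i}\frac{l_i-\xi}{EI_i}\,d\xi,\qquad
m_i=\int_0^{l_i}\rho_i\,d\xi ,
\end{equation}
its tip deflection per unit tip moment and its mass, and by
$\mu_i=\int_0^{l_i}\xi\rho_i\,d\xi$. All three lie in $[c,C]$. The matrix
$P_i(0)$ is upper triangular, with unit diagonal and superdiagonal
$(a_i,l_i)$. One iteration of~\eqref{eq:ode} gives
$P_i=P_i(0)+O(\lambda)$ and
\begin{equation}\label{eq:exp}
\begin{aligned}
(P_i)_{Qw}&=\lambda m_i+O(\lambda^2),\\
(P_i)_{Mw}&=\lambda(l_im_i-\mu_i)+O(\lambda^2),\\
(b_i)_M&=O(\lambda),\qquad (b_i)_Q=\lambda\mu_i+O(\lambda^2).
\end{aligned}
\end{equation}
Let $\Omega>0$ be small, $\epsilon=\Omega^{2/3}$, and $s=\jj\Omega$ or
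$s=\jj\Omega+\Omega^2$, where $\jj^2=-1$. In both cases
$\lambda=\epsilon^3(1+O(\epsilon))$. With
$S=\diag(1,\epsilon,\epsilon^2)$ and $\mathbf z_i=(a_i,l_i,m_i)$,
\begin{equation}\label{eq:scaled}
B_i:=S^{-1}P_iS=I+\epsilon A(\mathbf z_i)+O(\epsilon^2),
\end{equation}
where
\begin{equation}
A(\mathbf z)=\begin{bmatrix}0&z_1&0\\0&0&z_2\\z_3&0&0\end{bmatrix}.
\end{equation}
Finally, set $B=B_n\cdots B_1$, $g(\mathbf z)=(z_1z_2z_3)^{1/3}$ and
\begin{equation}\label{eq:Gamma}
\Gamma=\sum_{i=1}^n(a_il_im_i)^{1/3}\ge cn .
\end{equation}
A uniform link contributes $(\rho l^4/(2EI))^{1/3}$ to $\Gamma$.

\section{Lower bound for every controller}\label{sec:lower}

The posture is straight in this section. The trade-off between error and
torque is first reduced to a single gain. That gain is then estimated for
an arbitrary sequence of links.

\subsection{Exact trade-off between error and torque}

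For $\Omega>0$, evaluate $D$ and $h_i$ at $s=\jj\Omega$ and suppose that
some $h_i$ is nonzero. Define
\begin{equation}\label{eq:gain}
\mathcal G_n(\Omega)=\frac{|1+\jj\eta\Omega|}{\Omega\,|D|}\sum_{i=1}^n|h_i|
\in(0,\infty].
\end{equation}
By~\eqref{eq:identity}, this is the largest base torque amplitude needed
for exact steady tracking of sinusoids of amplitude at most one. The
worst reference is
\begin{equation}\label{eq:ref}
\omega_{d,i}(t)=\cos(\Omega t+\alpha_i),\qquad h_ie^{\jj\alpha_i}=|h_i| .
\end{equation}

\begin{lemma}\label{lem:trade}
For the reference~\eqref{eq:ref}, every admissible motion with
$\amp{\tau_1}<\infty$ satisfies
\begin{equation}\label{eq:trade}
\max_i\amp{e_i}+\amp{\tau_1}/\mathcal G_n(\Omega)\ge1 .
\end{equation}
If $D\neq0$, equality is attained for every error level in $[0,1]$. If
$\Omega\le1$, the inequality also holds with $C\amp{r_1''}$ in place of
$\amp{\tau_1}$ throughout.
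\end{lemma}

\begin{proof}
The errors may be assumed to have finite size. The displacements have
Laplace transforms for $\re s>0$. By~\eqref{eq:pde}, so do the forces and
torques, as distributions in $t$. At $s=\sigma+\jj\Omega$, the transforms
satisfy~\eqref{eq:ode} up to source terms from the initial data, which
are bounded in $L^2$ as $\sigma\downarrow0$. Hence~\eqref{eq:identity}
holds up to a bounded term. Multiplication by $2\sigma s$ gives
\begin{equation}\label{eq:abel}
2\sigma\sum_ih_i(\hat\omega_{d,i}-\hat e_i)
=\frac{sD}{1+\eta s}\,2\sigma\hat\tau_1+o(1).
\end{equation}
Here $2\sigma\hat\omega_{d,i}\to e^{\jj\alpha_i}$. For real $f$, the
Cauchy--Schwarz inequality against $\cos(\Omega t+\alpha)$, with the best
phase $\alpha$, gives
\[
|2\sigma\hat f(s)|^2\le(1+o(1))\,2\sigma\int_0^\infty e^{-\sigma t}f^2\,dt .
\]
The upper limit of Abel means is at most that of time averages. Thus
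$\limsup2\sigma|\hat f(s)|\le\amp f$, and~\eqref{eq:trade} follows
from~\eqref{eq:abel}. If $D\ne0$, the harmonic motions with
$\omega_i=\vartheta\omega_{d,i}$, $0\le\vartheta\le1$, exist and give
equality.

For the last claim, put
$(\mathcal If)(\xi)=\int_0^\xi(\xi-x)\rho_1(x)f(x)\,dx$. On link $1$,
\eqref{eq:ode} gives
\[
EI_1r_1''=M_1(0)+Q_1(0)\xi+\lambda\theta_1\mathcal I\xi+\lambda\mathcal Ir_1 .
\]
Since $(\mathcal I\xi)''\ge\xi/K$, the $L^2$ distance from $\mathcal I\xi$
to the affine functions is at least $c$. So there is a function of
integral one and $L^2$ norm at most $C$ that is orthogonal to $\xi$ and
$\mathcal I\xi$. Testing with it gives $|M_1(0)|\le C\|r_1''\|$. For the
transforms this holds up to a bounded term. The Abel estimate, summed
over an orthonormal basis of $L^2$, completes the proof.
\end{proof}

\subsection{Growth along a heterogeneous chain}

The eigenvalues of $A(\mathbf z)$ are $g$ and $ge^{\pm2\pi\jj/3}$. For
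identical links, lengths therefore grow under $B$ at the rate
$\epsilon g$ per link, and areas only at half that rate. The coefficient
$h_n$ is governed by a length and $D$ by an area, so their ratio is
exponential. For unequal links the matrices do not commute, and the
variation of the parameters may resonate with the wave. The next lemma
shows that the gap survives at all but a bounded range of scales,
however large $n$ is. Its proof combines three standard tools: an
averaging change of variables, contraction by positive matrices, and a
Littlewood--Paley identity. The matrix of $2\times2$ minors of $B$ is
denoted by $\wedge^2B$.

\begin{lemma}\label{lem:product}
Let $0<\delta<1/2$. There is a set $\mathcal E\subset(0,\infty)$,
depending only on $\delta$ and $\mathbf z_1,\dots,\mathbf z_n$, and empty
if these vectors are equal, with
$\int_{\mathcal E}d\epsilon/\epsilon\le C/\delta^2$ and the following
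property. Suppose that $1/n\le\epsilon\le c\delta$,
$\epsilon\notin\mathcal E$, and~\eqref{eq:scaled} holds. If
$Y=B(\be_Q+O(\epsilon))$, then the three components of $Y$ have comparable
moduli, and
\begin{equation}\label{eq:product}
|Y|\ge c\,e^{(1/2-\delta)\epsilon\Gamma}\max\{1,\|{\wedge^2}B\|\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $L=\epsilon n$. Set $\mathbf z(x)=\mathbf z_i$ on
$[\epsilon(i-1),\epsilon i)$ and $\mathbf z(x)=\mathbf z_1$ outside
$[0,L)$. Taking the logarithm of each $B_i$ shows that $B$ is the
propagator over $[0,L]$ of an equation
\begin{equation}\label{eq:slow}
Y'=\big(A(\mathbf z(x))+O(\epsilon)\big)Y .
\end{equation}
Introduce the local average and its derivative,
\[
\mathbf y(x)=\int_0^\infty te^{-t}\mathbf z(x-t)\,dt,\qquad
\mathbf p=\mathbf y' .
\]
The components of $\mathbf y$ lie in $[c,C]$, the functions $\mathbf p$ and
$\mathbf p'$ are bounded by $C$, and
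\begin{equation}\label{eq:filter}
\mathbf z=\mathbf y+2\mathbf p+\mathbf p' .
\end{equation}
Write
\[
G=\int_0^Lg(\mathbf y)\,dx,\qquad
\mathcal R=\int_0^L(|\mathbf p|+\epsilon)\,dx .
\]

\emph{Growth of areas.}
Let $\Sigma=\diag(1,g/y_1,g^2/(y_1y_2))$ with $g=g(\mathbf y)$. Then
$\Sigma^{-1}A(\mathbf y)\Sigma=gA_0$, where $A_0=A(1,1,1)$. The matrix
$T=e^{A(\mathbf p)}\Sigma$ and its inverse are bounded, and
\begin{align*}
T^{-1}A(\mathbf z)T&=\Sigma^{-1}A(\mathbf z)\Sigma+O(|\mathbf p|),\\
T^{-1}T'&=\Sigma^{-1}A(\mathbf p')\Sigma+O(|\mathbf p|).
\end{align*}
By~\eqref{eq:filter}, the substitution $Y=TW$ turns~\eqref{eq:slow} into
\[
W'=\big(gA_0+O(|\mathbf p|+\epsilon)\big)W .
\]
The matrix $A_0$ is normal, and the sums of two of its eigenvalues have
real parts $1/2$, $1/2$ and $-1$. Gr\"onwall's inequality on
$\wedge^2\mathbb C^3$ gives
\begin{equation}\label{eq:area}
\max\{1,\|{\wedge^2}B\|\}\le Ce^{G/2+C\mathcal R}.
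\end{equation}

\emph{Alignment of the components.}
Let $Y(0)=\be_Q+O(\epsilon)$. Over any interval of length between $1$ and
$2$, the propagator of $Y'=A(\mathbf z)Y$ has all entries in $[c,C]$.
Indeed, its Peano--Baker series has nonnegative terms, and the first
three fill the matrix. The propagator of~\eqref{eq:slow} differs from it
by $O(\epsilon)$. After one such interval, the components of $Y$ thus have
comparable moduli and arguments $O(\epsilon)$.

Suppose now that the arguments span a small angle $\alpha$. Rotate $Y$ by
a common phase so that its largest component is positive. The positive
propagator replaces each slope $\im Y_k/\re Y_k$ by an average of the
three slopes, in which the zero slope has weight at least $c$. The new
moduli are comparable, and the new arguments span at most
$(1-c)\tan\alpha\le(1-c/2)\alpha$. The perturbation adds $O(\epsilon)$ to
this span. By induction, for every $x\ge1$ the moduli are comparable and
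the arguments differ by $O(\epsilon)$.

\emph{Growth of lengths.}
On $[1,L]$, the vector $\mathbf v=(Y_2/Y_1,Y_3/Y_2,Y_1/Y_3)$ is therefore
bounded, and so is $\mathbf v'$ by~\eqref{eq:slow}. Moreover,
\[
(\log|Y_1Y_2Y_3|)'=\re(\mathbf z\cdot\mathbf v)+O(\epsilon).
\]
Equation~\eqref{eq:filter} and integration by parts give
\[
\int_1^L(\mathbf z-\mathbf y)\cdot\mathbf v\,dx=O(1+\mathcal R).
\]
The $v_k$ have arguments $O(\epsilon)$ and product one. The
arithmetic--geometric mean inequality yields
$\re(\mathbf y\cdot\mathbf v)\ge3g(\mathbf y)-C\epsilon$. Hence
\begin{equation}\label{eq:length}
|Y(L)|\ge c\,e^{G-C\mathcal R}.
\end{equation}
Since $g$ is concave, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
G\ge\int_0^\infty te^{-t}\int_0^Lg(\mathbf z(x-t))\,dx\,dt
\ge\epsilon\Gamma-C .
\end{equation}

\emph{Exceptional scales.}
Let $\mathbf f$ equal $\mathbf z_i-\mathbf z_1$ on $[i-1,i)$ for
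$1\le i\le n$, and zero elsewhere. It does not depend on $\epsilon$. The
function $t\mapsto\mathbf p(\epsilon t)$ is obtained from $\mathbf f$ by
the Fourier multiplier $\jj\epsilon\nu/(\epsilon+\jj\nu)^2$. For
$\nu\neq0$,
\[
\int_0^\infty\frac{\epsilon^2\nu^2}{(\epsilon^2+\nu^2)^2}
\frac{d\epsilon}{\epsilon}=\frac12 .
\]
Plancherel's theorem therefore gives
\[
\int_0^\infty\Big(\frac1L\int_0^L|\mathbf p|^2dx\Big)
\frac{d\epsilon}\epsilon\le\frac{\|\mathbf f\|_{L^2}^2}{2n}\le C .
\]
Let $\mathcal E$ be the set on which the inner mean exceeds
$(c_0\delta)^2$, with $c_0$ a small constant. Its logarithmic measure is
at most $C/\delta^2$, and it is empty if $\mathbf f=0$. For
$\epsilon\notin\mathcal E$ with $\epsilon\le c_0\delta$,
\[
\mathcal R\le2c_0\delta L\le Cc_0\delta\,\epsilon\Gamma .
\]
For small $c_0$, \eqref{eq:area}--\eqref{eq:jensen}
imply~\eqref{eq:product}.
\end{proof}

\subsection{System-level lower bound}

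\begin{theorem}\label{th:lower}
Let $0<\delta<1/2$. For every arm satisfying Assumption~\ref{ass:K}, at
the straight posture, there is a set $\mathcal F$ of frequencies with
$\int_{\mathcal F}d\Omega/\Omega\le C/\delta^2$, empty for identical links,
such that
\begin{equation}\label{eq:main}
\mathcal G_n(\Omega)\ge c\,\Omega^{1/3}e^{(1/2-\delta)\Omega^{2/3}\Gamma}
\end{equation}
for all $\Omega\in[n^{-3/2},c\delta^{3/2}]\setminus\mathcal F$. At each such
frequency, with the unit reference~\eqref{eq:ref}, every admissible
motion satisfies
\begin{equation}\label{eq:floor}
\max_i\amp{e_i}\ge1-
\frac{C\min\{\amp{\tau_1},\amp{r_1''}\}}
{\Omega^{1/3}\,e^{(1/2-\delta)\Omega^{2/3}\Gamma}} .
\end{equation}
\end{theorem}

\begin{proof}
Let $\mathcal F=\{\Omega:\Omega^{2/3}\in\mathcal E\}$, and apply
Lemma~\ref{lem:product} to $Y=B\be_Q$. Since
$\Pi\be_Q=\epsilon^{-2}SY$,
\begin{equation}\label{eq:hn}
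h_n=(b_n)_MY_3-(b_n)_QY_2/\epsilon .
\end{equation}
By~\eqref{eq:exp}, this is $-\epsilon^2\mu_nY_2+O(\epsilon^3|Y|)$, so
$|h_n|\ge c\epsilon^2|Y|$. The principal minor $D$ is unchanged by
diagonal scaling, so $|D|\le\|{\wedge^2}B\|$. Now~\eqref{eq:product} and
$\epsilon^2/\Omega=\Omega^{1/3}$ give~\eqref{eq:main}, and
Lemma~\ref{lem:trade} gives~\eqref{eq:floor}.
\end{proof}

\begin{remark}
An arm that stands still has $\amp{e_i}=1$. By~\eqref{eq:floor}
and~\eqref{eq:Gamma}, improving on this by one percent at a given
nonexceptional frequency takes torque and strain exponential in $n$.
Every band $[\Omega_a,C\Omega_a]$ contains a nonexceptional frequency for
$\delta=1/4$, so tapering or mistuning within Assumption~\ref{ass:K} does
not remove the obstruction. The damping does not enter the exponent.
\end{remark}

\subsection{Optimality of the exponent and of the bandwidth}

Join the links into one interval $[0,\ell]$. Let $(Vf)(x)=\int_0^xf$, let
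$V^*$ be its adjoint, and let $(V_bf)(x)$ be the integral of $f$ up to $x$
from the root of the link containing $x$. Integrating~\eqref{eq:ode} shows
that harmonic bending motions are the solutions of
\begin{equation}\label{eq:integral}
w=w^0+\lambda\mathcal Kw,\qquad
\mathcal K=VV_b\,\frac1{EI}\,V^*V^*\rho .
\end{equation}
Here $w^0$ is continuous, vanishes at $0$, and has slope $\theta_i$ on
link $i$.

\begin{theorem}\label{th:sharp}
Let the posture be straight.

(i) Suppose the links are identical, with transfer matrix $P$ and
eigenvalues $|x_1|\ge|x_2|\ge|x_3|$ at $s=\jj\Omega$. For $\Omega>0$ outside
a discrete set, if $|x_1|>1>|x_2|$, then
\begin{equation}\label{eq:rate}
\liminf_{n\to\infty}\mathcal G_n(\Omega)^{1/n}=\gamma(\Omega):=1/|x_2| .
\end{equation}
This applies to all small $\Omega$, where
\[
\log\gamma(\Omega)=\tfrac12g(\mathbf z_1)\,\Omega^{2/3}+O(\Omega^{4/3}).
\]
Thus the constant $1/2$ in Theorem~\ref{th:lower} cannot be increased.

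(ii) For every arm and $0<\Omega\le cn^{-3/2}$, every sinusoidal reference
of frequency $\Omega$ and amplitudes at most one is tracked exactly by a
harmonic motion with $\amp{\tau_1}\le C\Omega n^3$.
\end{theorem}

\begin{proof}
(i) If the eigenvalues are distinct, with spectral projections $E_k$,
the values of $h_n$ and $D$ for the arm with $n$ links are
\begin{align*}
h^{(n)}&=\sum_k[b,E_k\be_Q]\,x_k^n,\\
D^{(n)}&=(\operatorname{adj}P^n)_{ww}
=\sum_k(E_k)_{ww}\Big(\prod_{i\ne k}x_i\Big)^n .
\end{align*}
Consider four analytic functions of $\Omega$: the determinant of $P$, the
discriminant of its characteristic polynomial, and the $3\times3$ Hankel
determinants of the two sequences. Where none vanishes, the eigenvalues
are distinct and nonzero, and all six coefficients above are nonzero.

For small $\Omega$, \eqref{eq:scaled} shows that the eigenvalues are
$1+\epsilon g\zeta+O(\epsilon^2)$ with $\zeta^3=1$, which gives the
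expansion of $\gamma$. The matrices $S^{-1}E_kS$ tend to the spectral
projections of $A(\mathbf z_1)$, which have no zero entry. With the
computation in~\eqref{eq:hn}, this shows that none of the four functions
vanishes for small $\Omega$. Their zeros are therefore discrete.

Fix $\Omega$ outside these zeros, and let the constants in this paragraph
depend on $\Omega$ and the link. For large $n$, $|h^{(n)}|\ge c|x_1|^n$.
Since $|x_2|<1$,
\[
\sum_{i}|h_i|\le C\sum_i\|{\wedge^2}P^{n-i}\|\,\|P^i\|\le C|x_1|^n .
\]
Also $|D^{(n)}|\le C|x_1x_2|^n$. A fixed linear combination of
$D^{(n)},D^{(n+1)},D^{(n+2)}$ equals $(x_1x_2)^n$. Hence
$|D^{(n)}|\ge c|x_1x_2|^n$ for at least one of any three consecutive $n$.
This proves~\eqref{eq:rate}.

(ii) In the supremum norm, $V$ and $V^*$ have norm $O(n)$ and $V_b$ has
norm $O(1)$. Since $|\lambda|\le\Omega^2$, it follows that
$\|\lambda\mathcal K\|\le1/2$. Thus~\eqref{eq:integral} is solvable, with
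$\|w\|_\infty\le2\|w^0\|_\infty\le Cn/\Omega$. The torque amplitude is
$\Omega^2|\int_0^\ell x\rho w\,dx|\le C\Omega n^3$.
\end{proof}

\begin{remark}\label{rem:band}
Fix $q\ge2$, allow $\amp{\tau_1}\le n^q$, and let $n$ be large. All unit
sinusoids with $\Omega\le cn^{-3/2}$ can then be tracked exactly in steady
state. By Theorem~\ref{th:lower} with $\delta=1/4$, some unit sinusoid with
$\Omega\le C(q\log n/n)^{3/2}$ leaves an error of at least $1-1/n$. In this
sense the bandwidth of every arm is $n^{-3/2}$, up to the factor
$(\log n)^{3/2}$.
\end{remark}

\section{Zero dynamics of the twist output}\label{sec:zeros}

Tracking limitations are usually traced to unstable zeros~\cite{FL}. The
straight arm has none. Its exponential gain, however, allows a very small
change of posture to create one.

\subsection{Straight posture}

\begin{theorem}\label{th:minphase}
At the straight posture, no arm has a zero with $\re s>0$. If $\eta>0$, it
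has none with $\re s\ge0$.
\end{theorem}

\begin{proof}
It is shown that, for complex $\lambda$, a nonzero solution
of~\eqref{eq:ode} with the end and joint conditions and all $\theta_i=0$
requires $\lambda>0$. The theorem then follows from
$s^2+\eta\lambda s+\lambda=0$.

For axial motion, integration by parts gives
$\int EA|u'|^2=\lambda\int\rho|u|^2$, and the claim follows. For bending,
$w=\lambda\mathcal Kw$. A matrix is totally nonnegative if all its minors
are nonnegative. Such matrices are closed under products, and their
eigenvalues are real and nonnegative~\cite{GK}.

Subdivide each link into small cells. On step functions, replace $V$ by
the lower triangular matrix of ones times the diagonal matrix of cell
lengths. Replace $V^*$ by its upper triangular analogue, $V_b$ by its block
diagonal analogue, and $\rho$ and $1/EI$ by their cell averages. Each
factor is totally nonnegative. Under refinement, the integral operators
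converge in Hilbert--Schmidt norm, and the self-adjoint multipliers
converge boundedly and strongly. The products therefore converge in norm
to the compact operator $\mathcal K$. Its nonzero eigenvalues are limits
of their eigenvalues, so $1/\lambda>0$.
\end{proof}

\subsection{Exponentially small bends}

\begin{theorem}\label{th:bent}
Let $R>0$. There are $\kappa,\sigma>0$ and $n_0$, depending only on $K$,
$\eta$ and $R$, with the following property. Every arm with $n\ge n_0$
links has a posture with
\[
|\varphi_2|=|\varphi_n|\le2e^{-\kappa n},\qquad
\varphi_3=\dots=\varphi_{n-1}=0,
\]
at which there is a zero $s_*$ with $\re s_*>\sigma$ and $|s_*|<R$. Such a
zero persists in a neighborhood of this posture.

At each of these postures and for each $\delta>0$, there is a smooth
reference, compactly supported in $t>0$ and with $|\omega_{d,i}|\le1$, for
which every admissible motion starting from rest satisfies
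\begin{equation}\label{eq:peak}
\sup_{t\ge0}\max_i|e_i(t)|\ge1-\delta .
\end{equation}
\end{theorem}

The idea is that the two bends close a feedback loop. Bending at the base
excites axial motion, which reaches the tip with little loss. There it
excites bending, which returns exponentially amplified.

\begin{proof}
\emph{Characteristic function.}
Write $\varphi=\varphi_2$ and $\psi=\varphi_n$. When $\theta_i=0$, the vector
$(u,N,w,M,Q)$ is carried across link $i$ by $\Phi_i=\diag(U_i,P_i)$. The
axial block $U_i$ has determinant one, and
\begin{equation}\label{eq:axial}
U_i=\begin{bmatrix}1+O(\lambda)&O(1)\\
-\lambda m_i+O(\lambda^2)&1+O(\lambda)\end{bmatrix}.
\end{equation}
The joint condition~\eqref{eq:joint} is the matrix $e^{\varphi J}$, where
\begin{gather*}
J\be_u=-\be_w,\qquad J\be_N=\be_Q,\\
J\be_w=\be_u,\qquad J\be_M=0,\qquad J\be_Q=-\be_N .
\end{gather*}
The zeros are the roots of the principal minor $\Delta(s;\varphi,\psi)$,
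with indices $N,M,Q$, of
\[
\Phi_n\,e^{\psi J}\,\Phi_{n-1}\cdots\Phi_2\,e^{\varphi J}\,\Phi_1 .
\]
At the straight posture it equals $\Delta_0=(U_n\cdots U_1)_{NN}D$. As a
function of $\lambda$, this is entire of order at most $1/2$ and equals one
at $0$. Its roots are positive by the proof of Theorem~\ref{th:minphase}.
Hadamard's factorization gives
\begin{equation}\label{eq:had}
\Delta_0\ge1\quad\text{for real }s>0 .
\end{equation}

\emph{Gain of the loop.}
Use Lemma~\ref{lem:product} with $\delta=1/4$. Choose a small $\epsilon_b$,
and then $\epsilon_a>0$ such that $\log(\epsilon_b/\epsilon_a)$ exceeds the
bound on the measure of $\mathcal E$. Both depend only on $K,\eta,R$. For
the given arm, pick $\epsilon\in[\epsilon_a,\epsilon_b]\setminus\mathcal E$
and set $s_1=\jj\Omega+\Omega^2$ with $\Omega=\epsilon^{3/2}$.

The mixed derivative $\Delta_{\varphi\psi}$ at $\varphi=\psi=0$ is computed
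at $s_1$ in $\wedge^3\mathbb C^5$. It is the coefficient of
$\be_N\wedge\be_M\wedge\be_Q$ in
\[
\Phi_nJ\,\Phi_{n-1}\cdots\Phi_2\,
J\big(U_1\be_N\wedge P_1\be_M\wedge P_1\be_Q\big),
\]
where $J$ acts by the product rule. Since
$JP_1\be_M=a_1\be_u+O(\lambda)$, the first application of $J$ produces
\begin{multline*}
-(a_1+O(\lambda))\,\be_u\wedge\be_N\wedge P_1(\be_Q+O(1)\be_M)\\
+O(1)\,\be_w\wedge\be_M\wedge\be_Q .
\end{multline*}
The middle links multiply the second term by the product of
$\det P_i=1+O(\lambda)$. It contributes $O(e^{C\epsilon^3n})$. In the first
term they leave $\be_u\wedge\be_N$ unchanged. For a bending vector $X$,
\[
J(\be_u\wedge\be_N\wedge X)
=\be_N\wedge\be_w\wedge X+\be_u\wedge\be_Q\wedge X .
\]
After $\Phi_n$ is applied, the required coefficient is $[d,P_nX]$, with
\[
d=(U_n)_{NN}P_n\be_w+(U_n)_{Nu}P_n\be_Q .
\]
By~\eqref{eq:exp} and~\eqref{eq:axial}, $d_M=-\lambda\mu_n+O(\lambda^2)$ and
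$d_Q=O(\lambda^2)$. Furthermore,
$\Pi(\be_Q+O(1)\be_M)=\epsilon^{-2}SY$ with $Y=B(\be_Q+O(\epsilon))$. The
first term thus contributes
\[
-(a_1+O(\lambda))(d_MY_3-d_QY_2/\epsilon),
\]
whose modulus is at least $c\epsilon^3|Y|$.

After scaling by $\diag(1,|\lambda|^{1/2})$, each $U_i$ has norm
$1+O(|\lambda|^{1/2})$. Hence
$|\Delta_0|\le e^{C\epsilon^{3/2}n}\|{\wedge^2}B\|$. By~\eqref{eq:product},
\begin{equation}\label{eq:loop}
\Big|\frac{\Delta_{\varphi\psi}}{\Delta_0}(s_1)\Big|
\ge\frac{c\epsilon^3e^{\epsilon\Gamma/4}-Ce^{C\epsilon^3n}}
{e^{C\epsilon^{3/2}n}}\ge e^{4\kappa n}.
\end{equation}
The last step holds with $\kappa=c\epsilon_a$, for small $\epsilon_b$ and
large $n$.

\emph{Reduction to a polynomial.}
Put $\varphi=2\arctan t$ and $\psi=\pm\varphi$. The minor $\Delta$ has degree
three in the entries of each joint matrix. Therefore
\[
F^\pm(s,t)=(1+t^2)^6\frac{\Delta}{\Delta_0}
=1+\sum_{k=1}^{12}f_k^\pm(s)\,t^k ,
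\]
with coefficients holomorphic in $\re s>0$ by
Theorem~\ref{th:minphase}. Since
$f_2^+-f_2^-=8\Delta_{\varphi\psi}/\Delta_0$, one of the signs, now fixed
and omitted, gives
\begin{equation}\label{eq:big}
|f_2(s_1)|\ge e^{4\kappa n}.
\end{equation}
For small real $s_0>0$, put $\epsilon_0=|\lambda(s_0)|^{1/3}$. The same
diagonal scalings give
$\|\Phi_{n-1}\cdots\Phi_2\|\le C\epsilon_0^{-2}e^{C\epsilon_0n}$ at $s_0$.
In view of~\eqref{eq:had}, $s_0<R/2$ can be fixed, independently of the
arm, so that for large $n$
\begin{equation}\label{eq:small}
\max_k|f_k(s_0)|\le e^{\kappa n}.
\end{equation}

\emph{Existence of a zero.}
This step adapts the slit-plane argument for gain margins~\cite{Tan} to a
polynomial dependence on the gain. Let
$\sigma=\frac12\min\{s_0,\epsilon_a^3\}$ and
$\mathcal U=\{\re s>\sigma,\ |s|<R\}$. The points $s_0$ and $s_1$ lie in a
compact subset of this convex domain that does not depend on the arm.
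Write
\[
F(s,t)=\prod_{k=1}^{12}\big(1-t\zeta_k(s)\big),\qquad t_0=e^{-\kappa n}.
\]
Suppose that $F\neq0$ on $\mathcal U\times[-t_0,t_0]$. Then no
$1-t_0^2\zeta_k^2$ lies in $(-\infty,0]$, and the principal fourth roots
define
\[
H(s)=\re\sum_k\big(1-t_0^2\zeta_k(s)^2\big)^{1/4}.
\]
The sum is holomorphic in $\mathcal U$, by the residue formula for a sum
over the roots of a monic polynomial. Each term has argument in
$(-\pi/4,\pi/4)$. Thus $H$ is positive and harmonic, and
$H\ge2^{-1/2}\sum_k|1-t_0^2\zeta_k^2|^{1/4}$.

By~\eqref{eq:small} and Cauchy's root bound, $t_0|\zeta_k(s_0)|\le2$.
Harnack's inequality then bounds $H(s_1)$, and so every
$t_0|\zeta_k(s_1)|$, by a constant depending only on $K,\eta,R$. Hence
$|f_2(s_1)|$ is at most such a constant times $e^{2\kappa n}$. This
contradicts~\eqref{eq:big} for large $n$, and the zero exists.

For a general posture, the characteristic minor is continuous in the
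joint angles. It does not vanish at $s=0$, since a static arm with a free
tip carries no load. The zero therefore persists by Hurwitz's theorem.

\emph{Tracking error.}
For a harmonic motion with all torques zero, integration by parts
in~\eqref{eq:ode} gives
\begin{equation}\label{eq:energy}
\sum_i\int\big(EA|u'|^2+EI|w''|^2\big)
=\lambda\sum_i\int\rho\big(|u|^2+|w|^2\big).
\end{equation}
As $\lambda(s_*)\notin[0,\infty)$, such a motion vanishes at $s_*$. The
harmonic motions at $s_*$ thus form a space of dimension at most $n$. The
map from this space to $(\theta_1,\dots,\theta_n)$ has a nontrivial
kernel, so its range lies in a hyperplane $\sum_i\chi_i\theta_i=0$ with
$\chi\neq0$.

The Laplace transform of an admissible motion from rest is a harmonic
motion. With $k_i(t)=\re(\chi_ie^{-s_*t})$, it follows that
\[
\sum_i\int_0^\infty k_ie_i\,dt=\sum_i\int_0^\infty k_i\omega_{d,i}\,dt .
\]
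Normalize $\chi$ so that some $\chi_i=1$, and choose $\omega_{d,i}$ to
approximate $\operatorname{sign}k_i$. The right side is then at least
$(1-\delta)\sum_i\|k_i\|_{L^1}$, which proves~\eqref{eq:peak}.
\end{proof}

\begin{remark}
The conclusion of~\cite[Theorem~2]{YM} is
$\mathcal V(t)\le\mathcal V(0)e^{-\alpha t}$, for a positive definite form
$\mathcal V$ in the twist errors, together with bounded deformation. For
the reference above and an arm at rest, $\mathcal V(0)=0$. The conclusion
would give an admissible motion with zero error, contrary
to~\eqref{eq:peak}. For the model~\eqref{eq:pde}, no joint-torque law
achieves it, even if the rate is reduced or an $n$-dependent prefactor is
allowed.
\end{remark}

\section{Results and discussion}\label{sec:results}

Two comparisons indicate the size and the origin of the effect: one with a
rigid arm, and one with tracking of relative joint angles.

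\subsection*{Uniform undamped links}

Take $l=\rho=EI=1$, $\eta=0$ and $\beta=\Omega^{1/2}$. In the variables
$(w,w'/\beta,w''/\beta^2,w'''/\beta^3)$, the full transfer matrix of a link
is circulant, with characteristic polynomial
\[
p(x)=(x^2-2x\cosh\beta+1)(x^2-2x\cos\beta+1).
\]
The matrix $P$ is similar to one of its four principal $3\times3$
submatrices. These have equal characteristic polynomials, whose sum is
$p'$. The eigenvalues of $P$ are therefore the critical points of $p$.

By Cohn's theorem~\cite{Cohn}, a self-inversive polynomial and its
derivative have equally many roots in $|x|>1$. Here that number is one.
On the unit circle, $\re(xp'/p)=2$ wherever $p\ne0$, and the roots of $p$
are simple for $\beta\notin\pi\mathbb Z$. For these $\beta$, it follows
that $|x_1|>1>|x_2|$. Thus~\eqref{eq:rate} holds with $\gamma>1$ at all
frequencies outside a discrete set.

At $\beta=\pi/2$, which is $0.70$ times the first cantilever frequency of
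one link, $\gamma\approx1.69$. Table~\ref{tab:1} lists the base torque
amplitude $|h_n/D|$ needed to swing the last link at this frequency while
the other link frames keep their orientation. The values come from the
Cayley--Hamilton recurrences for $h^{(n)}$ and $D^{(n)}$, and are not used
in any proof. The rigid value is $\Omega^2(3n-1)/6$. A two-link test shows
no sign of the growth.

\begin{table}[!t]
\renewcommand{\arraystretch}{1.2}
\centering
\begin{tabular}{|l|c|c|c|c|c|}
\hline
Links $n$ & 2 & 5 & 10 & 15 & 20\\
\hline
Rigid & 5.1 & 14 & 29 & 45 & 60\\
Flexible & 2.3 & 11 & $1.4\times10^3$ & $2.5\times10^3$ & $2.3\times10^4$\\
\hline
\end{tabular}
\caption{Base torque per unit angle of the last link at $\beta=\pi/2$.}
\label{tab:1}
\end{table}

\subsection*{Relative joint angles}

If the relative joint angles are held fixed instead, $w'$ is continuous
and~\eqref{eq:energy} holds. There are then no unstable zeros at any
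posture, in agreement with~\cite{DS93}.

At the straight posture, prescribing these angles leads
to~\eqref{eq:integral} with $V$ in place of $V_b$. The operator $\mathcal K$
becomes self-adjoint in $L^2(\rho\,dx)$. For $\eta>0$, this gives
$\|(I-\lambda\mathcal K)^{-1}\|\le|\lambda|/|\im\lambda|$ for all $n$. Unit
joint amplitudes give $\|w^0\|_{L^2}=O(n^{5/2})$. At a fixed frequency, the
base torque $\Omega^2|\int x\rho w\,dx|$ therefore grows at most like
$n^4$. The same damped arm has polynomial cost for joint angles and
exponential cost for link twists, although the two objectives are
equivalent for a rigid arm.

\section{Conclusion}\label{sec:conclusion}

Limits on link-twist tracking have been established for planar
joint-actuated flexible arms, linearized at rest, with uniformly bounded
link parameters. At the straight posture, the cost at most low frequencies
is exponential in $n\Omega^{2/3}$ for every controller, with an optimal
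constant in the exponent. That posture has no unstable zeros, but every
sufficiently long arm has them at postures exponentially close to it.
Within this model, a scalable design must change the output, narrow its
bandwidth as $n$ grows, or use actuation beyond joint torques.

Several questions remain. The bounds concern the linearized dynamics, and
their counterpart for large motions has not been proved. The threshold
$n_0$ in Theorem~\ref{th:bent} has not been evaluated, and postures far
from straight have not been treated.

\end{document}
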